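# On the Explanations and Sharp Test Error of Deep, Infinitely Wide ReLU GCNs on Toroidal Geometric Graphs

Claude

*Autonomous unpublished manuscript*

The mean prediction of an infinitely wide graph convolutional network (GCN), trained to convergence with the square loss, is a linear combination of the training labels. Zhou and Wang (2023) proposed the coefficients as an explanation available before training. We determine this explanation and the resulting test error for bias-free ReLU GCNs with identity features. The graphs are periodic grids and dense limits of random geometric graphs on a flat torus of side $n$ and any dimension $D$. Let $L$ be the depth, and let the labeled nodes be quasi-uniform with spacing $h$, where $L$, $h$, and $n/h$ exceed a constant. For every smooth nonconstant target with noiseless labels, the test error has exact order $(1+\min(\sqrt L,n)/h)^{-(D+3)}$. Extra depth therefore never costs more than a constant factor, although the kernel collapses to rank one. When $h$, $n/h$, and $L/h^2$ tend to infinity, the explanation converges in $\ell^2$ to that of cubic polyharmonic spline interpolation. Without the ReLU, a single coefficient can be exponentially large in the number of labels.

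## 1 Introduction

Graph convolutional networks (GCNs; Kipf & Welling, 2017) are a standard tool for semisupervised node classification. Most methods for explaining them, such as that of Ying et al. (2019), inspect a network that has already been trained. Zhou and Wang (2023) instead use the GCN tangent kernel (GCNTK) $\Theta$ to form the contribution ratio
$$\mathcal M=\Theta_{test,train}\Theta_{train,train}^{-1},$$
which gives the weight of each training label in each prediction. They evaluate it on graphs with a few nodes and find that contributions can be negative or larger than one.

The formula does not say which labels matter on a large graph, or whether the prediction is accurate. Depth makes these questions harder. Sparse labels call for many layers, but the normalized kernel of a deep GCN tends to a matrix of rank one. The ratio $\mathcal M$ then depends on the small part of $\Theta$ that this limit discards.

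In this article, we compute that part on toroidal geometric graphs, uniformly in depth and graph size. The networks are infinitely wide, bias-free ReLU GCNs with identity features, trained to convergence. Our contributions are the following:

- *The spectrum of the GCNTK.* Beyond a constant depth, the kernel is equivalent at scales above the edge length to a Sobolev kernel of order $(D+3)/2$, apart from its constant mode. Depth affects only the amplitude and the length scale in this equivalence.
- *A geometric explanation.* For many quasi-uniform labels with large spacing $h$ and any depth $L\gg h^2$, the contributions are close to those of a cubic polyharmonic spline. They are concentrated, in $\ell^2$, on the nearest labels.
- *The exact order of the test error.* For smooth nonconstant targets and noiseless quasi-uniform labels, we prove matching upper and lower bounds. As the number of labels grows, the network is consistent if and only if $L/h^2\to\infty$. There is no upper restriction on $L$.

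## 2 Related Work

**2.1 Depth in GCNs.** Node representations (Oono & Suzuki, 2020), their covariance (Niu, Anitescu, & Chen, 2023), and the tangent kernel (Huang et al., 2022) all degenerate with depth. Epping et al. (2024) avoid this through a chaotic phase at large weight variance. Sabanayagam, Esser, and Ghoshdastidar (2023) measure the class separation of the kernel in a block model. By that measure, depth destroys class information and linear networks do as well as ReLU networks. On our graphs, neither conclusion carries over to the fully trained predictor.

**2.2 Learning on Large Graphs.** Krishnagopal and Ruiz (2023) obtain graphon limits of the kernel at fixed depth. Chen, Donnat, Klopp, and Schmidt-Hieber (2026) prove statistical rates for graph networks with node features. Shirzad and Sutherland (2026) describe the signals recoverable by fixed-kernel training in terms of the kernel interpolation space. Label propagation degenerates with few labels when $D\ge2$ (Nadler, Srebro, & Zhou, 2009), and one remedy is to choose a power of the Laplacian above $D/2$ (Zhou & Belkin, 2011). We find that a deep ReLU GCN selects such a power by itself.

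**2.3 Tangent Kernels and Splines.** For fully connected networks, Xiao, Pennington, and Schoenholz (2020) observe that the predictor can stay informative while the kernel degenerates. At fixed depth, the ReLU tangent kernel on a sphere has Sobolev order $(D+1)/2$ (Bietti & Bach, 2021; Chen & Xu, 2021). Like Chen and Xu, we use Taylor coefficients of order $m^{-3/2}$. Williams et al. (2019) obtain cubic splines for shallow networks with one scalar input. In our setting the network receives no coordinates, and its geometry must be extracted from a nonlinear recursion of unbounded length.

Polyharmonic splines (Duchon, 1977) are known to be flat limits of kernels of finite smoothness (Song et al., 2012). Our error bounds adapt the doubling argument of Schaback (1999) and the idea of saturation (Schaback & Wendland, 2002).

## 3 Preliminaries

Fix $D\ge1$. Let $\mathbb T$ be either $\mathbb Z^D/n\mathbb Z^D$ with counting measure or $\mathbb R^D/n\mathbb R^D$ with Lebesgue measure. Points are represented in $[-n/2,n/2]^D$. Call a nonnegative function *peaked* if it is invariant under permutations and sign changes of the coordinates and is nonincreasing in each $|x_i|$.

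Fix a bounded, peaked probability density $p$ on $\mathbb Z^D$ or $\mathbb R^D$ that is supported in $|x|\le\rho$ and is not a point mass. The aggregation operator is $Ag=p*g$, and we put $q=p*p$. For $p$ uniform on $\{0,\pm e_1,\dots,\pm e_D\}$, this is the normalized adjacency matrix of Kipf and Welling on the grid.

The network has features $X=I$, width $d$, standard gaussian initial weights, and layers
$$H^1=AXW^1,\qquad H^{l+1}=\sqrt{2/d}\,A\max(H^l,0)\,W^{l+1}. \tag{3.1}$$
Its output is $H^L$. As $d\to\infty$, its covariance $K_l$ and tangent kernel $\Theta_l$ obey the standard recursion (Du et al., 2019; Sabanayagam et al., 2023, theorem 1). Both depend only on the difference of two nodes. With $\kappa_l=K_l(0)$ and $\theta_l=\arccos(K_l/\kappa_l)$, we have $K_1=\Theta_1=q$ and
$$K_{l+1}=q*\big[\kappa_lJ(K_l/\kappa_l)\big],\qquad \Theta_{l+1}=K_{l+1}+q*\big[\Theta_l(1-\theta_l/\pi)\big], \tag{3.2}$$
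where $J(t)=\big(\sqrt{1-t^2}+(\pi-\arccos t)t\big)/\pi$.

In the continuous case, equation 3.2 describes dense random geometric graphs. Add $N$ independent uniform points to any fixed nodes, use edge weights $p(x_i-x_j)$, and normalize by degrees. Let $N\to\infty$ with $n$ and $L$ fixed. Hoeffding's inequality and a union bound give, uniformly and in probability, $(N/n^D)AA^\top\to q$ and $Ag\to p*g$ for each trigonometric polynomial $g$. The kernel recursion is continuous and positively homogeneous, so induction gives $(N/n^D)\Theta\to\Theta_L$.

**Definition 1.** *For a finite training set $S\subset\mathbb T$, let $\Theta_{S,S}=(\Theta_L(z-z'))_{z,z'\in S}$. The contribution ratio at a node $x$ is the row vector*
$$\mathcal M(x,\cdot)=(\Theta_L(x-z))_{z\in S}\,\Theta_{S,S}^{-1}. \tag{3.3}$$

Given labels $y$, the function $\mathcal My$ is the mean output after gradient flow on the square loss has converged (Jacot, Gabriel, & Hongler, 2018; Zhou & Wang, 2023, equation 4.31).

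Frequencies $k$ lie in $(2\pi/n)\mathbb Z^D$. In the discrete case they are taken modulo $2\pi$ in $[-\pi,\pi]^D$, with a coordinate $\pm\pi$ split equally between its two signs. We write $\hat g(k)=\int g(x)e^{-ik\cdot x}dx$ and $\int dk=n^{-D}\sum_k$. The norm $\|\cdot\|_{\rm rms}$ is the root mean square over $\mathbb T$ or $S$. Positive constants $c,C$, and those implied by $\asymp$, depend only on $D$ and $p$ unless stated otherwise. Finally, set
$$\xi=\min(\sqrt L,n).$$

## 4 Main Results

### 4.1 The Spectrum of the GCNTK with Respect to Depth $L$

**Theorem 1.** *For all $n,L\ge C$, there is a number $\Lambda=\Lambda(n,L)>0$ such that*
$$\frac{c\,\Lambda\,\hat q(k)}{(|k|+1/\xi)^{D+3}}\le\hat\Theta_L(k)\le\frac{C\Lambda}{(|k|+1/\xi)^{D+3}}\qquad(k\neq0). \tag{4.1}$$
*The lower bound also holds at $k=0$. Uniformly in $n$ and $L$,*
$$\hat\Theta_L(k)=(1+o(1))\,\Lambda|k|^{-D-3}\qquad\text{as }|k|\to0\text{ and }\xi|k|\to\infty. \tag{4.2}$$

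The proof is in appendix A, and its idea is as follows. Aggregation makes the hidden features a smooth, nondegenerate image of the torus, so the angle $\theta_l(x)$ is nearly proportional to $|x|$ for $|x|\ll\xi$. The derivative of the ReLU inserts this cone into equation 3.2, and a cone has spectrum $|k|^{-D-1}$. At frequency $k$, the contributions of about the last $|k|^{-2}$ layers survive. This gives the exponent $D+3$.

**Remark 1.** The collapse to rank one is the decay of $\Lambda/\hat\Theta_L(0)$. Since $\mathcal M$ is invariant under scaling of the kernel, this decay can slow training without degrading its end point.

### 4.2 GCN Explanation by Cubic Splines

Fix $\tau\in(0,1]$, on which constants may now depend. We make two assumptions.

1. Every point of $\mathbb R^D/n\mathbb Z^D$ is within distance $h$ of $S$, and distinct points of $S$ are at least $\tau h$ apart.
2. The numbers $L$, $h$, and $n/h$ exceed a sufficiently large constant.

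Thus $|S|\asymp(n/h)^D$. The labeled nodes need not form a lattice.

**Theorem 2.** *Under assumptions 1 and 2, $\Theta_{S,S}$ is invertible. For every node $x$ and all labels $y$,*
$$\sum_{z\in S}\mathcal M(x,z)^2\le C,\qquad \|\mathcal My\|_{\rm rms}\le C\|y\|_{\rm rms}. \tag{4.3}$$
*If $L\le h^2$, then $\mathcal My$ is within $C(\sqrt L/h)^{D/2}\|y\|_{\rm rms}$ of a constant function in root mean square.*

Let $\mathcal M^*y$ be the function on the continuous torus that interpolates $y$ and minimizes $\int|k|^{D+3}|\hat g(k)|^2dk$. This is the periodic cubic polyharmonic spline. Near the origin, its kernel is a multiple of $|x|^3$ plus a smooth function. For $D=1$ it is the ordinary periodic cubic spline.

**Theorem 3.** *For every $\varepsilon>0$ there is $R=R(\varepsilon,D,p,\tau)$ with the following property. Suppose assumption 1 holds, $h\ge R$, and $\min(\sqrt L,n)\ge Rh$. Then, for every node $x$ and all labels $y$,*
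$$\sum_{z\in S}\big(\mathcal M(x,z)-\mathcal M^*(x,z)\big)^2\le\varepsilon,\qquad \|\mathcal My-\mathcal M^*y\|_{\rm rms}\le\varepsilon\|y\|_{\rm rms}, \tag{4.4}$$
*and*
$$\sum_{z\in S:\ |z-x|>Rh}\mathcal M(x,z)^2\le\varepsilon. \tag{4.5}$$

**Remark 2.** The limiting explanation depends only on the positions of the nodes, and not on the depth or the profile $p$. Up to $\varepsilon$ in squared $\ell^2$ norm, it involves a bounded number of labels, even when the receptive field covers the whole graph.

### 4.3 The Test Error

Let $f_0$ be a function on $\mathbb R^D/\mathbb Z^D$, and put $f(x)=f_0(x/n)$. Train on $y=f|_S$ and define $\operatorname{Err}=\|\mathcal My-f\|_{\rm rms}$.

**Theorem 4.** *Suppose assumptions 1 and 2 hold.*

*(a) If $f_0\in H^{D+3}$ is nonconstant and $n/h$ is sufficiently large in terms of $f_0$, then*
$$\operatorname{Err}\asymp\Big(1+\frac{\min(\sqrt L,n)}{h}\Big)^{-(D+3)}, \tag{4.6}$$
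*with constants that also depend on $f_0$.*

*(b) If $L\ge h^2$ and $D/2<s\le D+3$, then $\operatorname{Err}\le C_s(h/\xi)^s\|f_0\|_{H^s}$.*

*(c) If $f_0$ is the indicator of a set whose boundary has measure zero, then $\operatorname{Err}\to0$ as $\xi/h\to\infty$. Thresholding at $1/2$ then misclassifies a vanishing fraction of nodes.*

**Remark 3.** In equation 4.6, the error is of order one up to depth $h^2$. It then falls as $L^{-(D+3)/2}$ until depth $n^2$ and has order $|S|^{-(D+3)/D}$ at all larger depths. For $L\ge n^2$, part b gives the rate $|S|^{-s/D}$. No method has a better worst-case rate on the unit ball of $H^s$, since that ball contains a sum of bumps of height $c(h/n)^s$ placed between the labels.

Theorems 2 to 4 are proved in appendix B.

## 5 Examples

**5.1 Equally Spaced Labels on a Cycle.** Consider a test node midway between two labels. In the limit of theorem 3, the successive labels on either side receive the cardinal cubic spline weights
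$$0.600,\quad-0.127,\quad0.034,\quad-0.009,\quad\dots$$
Negative contributions, which Zhou and Wang observe on four-node graphs, thus persist on large graphs at arbitrary depth.

**5.2 Removing the ReLU.** The linear GCN has a tangent kernel proportional to $q^{*L}$. It does not satisfy equation 4.3.

**Proposition 1.** *Consider the cycle of length $n=2mh$, where $m$ is odd and $h\ge C$ is an integer. Let $S$ consist of the even multiples of $h$ and the odd multiples lying in $[-n/4,n/4]$. Assumption 1 holds with $\tau=1$, and the linear GCN satisfies*
$$\lim_{L\to\infty}|\mathcal M(n/2,0)|\ge2^{m/4-1}/m.$$

*Proof.* The number $|S|$ is odd. For large $h$, the $|S|$ frequencies nearest zero have strictly larger $\hat q$ than all others. The row $u=\mathcal M(x,\cdot)$ minimizes $\int\hat q^L|e^{-ikx}-\hat u|^2dk$. Divide this form by the least value of $\hat q^L$ on those frequencies. Its value at the weights of trigonometric interpolation then tends to zero, so $u$ converges to these weights.

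By Lagrange's formula, the limit in question is $\prod_{z\in S\setminus\{0\}}|\cot(\pi z/n)|$. The even multiples contribute $1/m$. Each odd multiple contributes at least 1, and at least $m/4-1$ of them, those with $|z|\le n/8$, contribute at least 2. ∎

## 6 Conclusion

On toroidal geometric graphs with identity features and many widely spaced, quasi-uniform labels, a sufficiently deep, infinitely wide ReLU GCN without biases acts as a cubic polyharmonic spline. This identifies its explanation before training. The underlying spectral estimate also gives the exact order of its error on smooth targets. Nearly constant predictions arise here from too few layers, and never from too many.

Our results take the width to infinity first, use noiseless labels, and give no bound on training time. The proofs use translation invariance, and curved manifolds and nonuniform densities remain open.

## Appendix A: Computing the Spectrum of the GCNTK

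Throughout, $n$ is large. For some $\sigma>0$,
$$0\le\hat q\le\frac1{1+c|k|^2},\qquad \omega:=1-\hat q=\sigma|k|^2+O(|k|^4),\qquad \sup q^{*m}\le\frac{C}{\min(\sqrt m,n)^D}. \tag{A.1}$$
Indeed, $|\hat p|<1$ away from zero, and in the continuous case monotonicity gives $|\hat p|\le C/|k|$. The last bound follows by Fourier inversion for $m>D$, and from boundedness of $p$ otherwise. The maximum $\lambda$ of $\hat q$ over $k\ne0$ is attained at $k_1=2\pi e_1/n$, and $1-\lambda\asymp n^{-2}$.

The function $J$ has nonnegative Taylor coefficients, $J(1)=1$, and $J'(t)=1-\arccos(t)/\pi$. Hence $K_l$ and $\Theta_l$ are nonnegative and positive definite. Convolution with $p$ preserves peakedness. To see this, note that on each axis-parallel line $p$ is a mixture of symmetric intervals, and averaging over such an interval preserves even nonincreasing functions on a circle. So every $K_l$ is peaked.

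Define
$$\alpha_l=\max\theta_l\le\pi/2,\quad a_l=1-\alpha_l/\pi,\quad F_l=K_l-\min K_l,\quad r_l=F_l/F_l(0),\quad V_l=\int F_l.$$
Also put $\xi_l=\min(\sqrt l,n)$ and $I_l=[l-\xi_l^2/2,\,l]$. Expanding $J$ at $\cos\alpha_l$ gives coefficients $\gamma_m\ge0$, depending on $l$, such that
$$G_l:=(\alpha_l-\theta_l)/\pi=\sum_{m\ge1}\gamma_mr_l^m,$$
$$\tilde F_l:=\kappa_l\big[J(K_l/\kappa_l)-J(\cos\alpha_l)\big]=a_lF_l+P_l,\qquad P_l=F_l(0)\sum_{m\ge2}\frac{\gamma_{m-1}}m r_l^m.$$
The functions $F_l,G_l,P_l$ are nonnegative and positive definite, and $\tilde F_l\le F_l$. Equation 3.2 gives
$$F_{l+1}=q*\tilde F_l-\min(q*\tilde F_l)\le q*F_l. \tag{A.2}$$
With $\Psi_l=\tilde F_l+\Theta_lG_l$, it also gives, for $k\neq0$,
$$\hat K_{l+1}=\hat q\,(a_l\hat K_l+\hat P_l),\qquad \hat\Theta_{l+1}=\hat q\,(a_l\hat\Theta_l+\hat\Psi_l). \tag{A.3}$$
In particular $\hat K_l(k_1)>0$, so $r_l$ is well defined.

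### A.1 The Geometry of the Hidden Features

**Lemma 1.** *For all $l\ge2$:*

*(a) $\kappa_l\asymp1$, $\alpha_l\le C/l$, and $\min\Theta_l\asymp\Theta_l(0)\asymp l$.*

*(b) $\alpha_l^2\le C\lambda^{l-j}\alpha_j^2$ for $j\le l$.*

*(c) $V_l\asymp\hat K_l(k_1)\asymp\alpha_l^2\xi_l^D$ and $\int|x|^2F_l\le C\xi_l^2V_l$. Moreover, $\alpha_j\asymp\alpha_l$ for $j\in I_l$.*

*(d) $\int|k|^2\hat r_l\,dk\le C\xi_l^{-2}$ and $1-r_l(x)\asymp\min(1,|x|^2/\xi_l^2)$.*

*Proof.* (a) The sequence $\kappa_l$ is nonincreasing. The sequence $\min K_l$ is nondecreasing, and $\min K_2\ge\kappa_1/\pi$. Thus $\kappa_l\asymp1$ and $F_l(0)\asymp\alpha_l^2$.

We have $\cos\alpha_{l+1}\ge J(\cos\alpha_l)$ and $1-J(t)\le(1-t)-c(1-t)^{3/2}$ on $[0,1]$. Hence $\alpha_l\le C/l$, as for fully connected networks (Hayou, Doucet, & Rousseau, 2019). It follows that $\prod_{l/2\le j\le l}a_j\ge c$. The remaining claim follows from $\Theta_l(0)\le l\kappa_1$ and $\min\Theta_{l+1}\ge c+a_l\min\Theta_l$.

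(b) Let $U_l=K_l(0)-n^{-D}\int K_l=\int_{k\ne0}\hat K_l\,dk$. Then $U_l\le F_l(0)\le2U_l$. Applying $J$ does not increase this quantity, because $J$ is 1-Lipschitz. Convolution with $q$ multiplies it by at most $\lambda$.

(c) We first show that, on every line parallel to $e_1$,
$$\int x_1^2F_l\,dx_1\le2\rho^2l\int F_l\,dx_1. \tag{A.4}$$
Convolution with $p$ increases the constant in such an inequality by at most $\rho^2$, since $p$ is even in $x_1$. Multiplying a peaked function by a nonnegative nondecreasing function of itself does not increase the constant. This is Chebyshev's association inequality, since the multiplier is nonincreasing in $|x_1|$. The map $F_l\mapsto\tilde F_l$ is such a multiplication, by convexity of $J$, and so is subtraction of the minimum. Equation A.4 follows by induction.

Consequently $\int|x|^2F_l\le C\xi_l^2V_l$, and Markov's inequality gives $V_l\le C\xi_l^DF_l(0)$.

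Suppose now that
$$\hat K_j(k_1)\ge cV_j\quad\text{for all }j\le l. \tag{A.5}$$
For $j\in I_l$, equations A.2 and A.3 give
$$V_j\ge V_l\ge\hat K_l(k_1)\ge c\hat K_j(k_1)\ge cV_j.$$
Taking $j=l-\lfloor\xi_l^2/2\rfloor$ gives $F_l(0)\le V_j\sup q^{*(l-j)}\le C\xi_l^{-D}V_l$. Thus equation A.5 implies all of part c up to layer $l$.

It remains to prove equation A.5. Let $l_0$ be the largest integer with $\rho^2|k_1|^2l_0\le1/2$, so $l_0\asymp n^2$. For $j\le l_0$, the claim follows from equation A.4 and $\cos t\ge1-t^2/2$. In particular, part c holds at $l_0$. By parts a and b, $\sum_{j\ge l_0}\alpha_j\le Cn^2\alpha_{l_0}\le C$, so $\prod_{j\ge l_0}a_j\ge c$. For $j>l_0$ we obtain
$$V_j\le n^DF_j(0)\le Cn^D\lambda^{j-l_0}\alpha_{l_0}^2\le C\lambda^{j-l_0}\hat K_{l_0}(k_1)\le C\hat K_j(k_1).$$

(d) Put $E_l=F_l(0)-(q*F_l)(0)=\int\omega\hat K_l\,dk$, and define $\tilde E_l$ in the same way from $\tilde F_l$. Then
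$$E_{l+1}\le\tilde E_l\le E_l,\qquad F_{l+1}(0)\le F_l(0)-\tilde E_l.$$
Summing over $I_l$ gives $\tilde E_{l-1}\le C\alpha_l^2/\xi_l^2$. Since $|k|^2\hat q\le C\omega$, we have $\int|k|^2\hat K_l\,dk\le C\tilde E_{l-1}$. This proves the first claim and the upper bound on $1-r_l$.

For the lower bound, $\Delta=\sqrt{1-r_l}$ is subadditive because $r_l$ is positive definite. We claim that $\Delta(te_1)\ge c$ for some $t\le C\xi_l$. Equation A.4 gives $r_l(te_1)\le C\sqrt l/t$, which suffices when $\sqrt l\le cn$. Otherwise let $t$ be the largest coordinate value in $\mathbb T$. Then $r_l(t,\dots,t)=0$, so $\Delta(te_1)\ge1/D$. For $u=|x|_\infty>0$, monotonicity and subadditivity now give
$$\Delta(x)\ge\Delta(ue_1)\ge\Delta(te_1)/\lceil t/u\rceil.\qquad∎$$

Part d also shows that $E_l\asymp\alpha_l^2/\xi_l^2$.

### A.2 The Spectrum of the ReLU Derivative

From now on, $l$ exceeds a constant, which we enlarge finitely many times. We drop the subscript $l$ where possible and write $Z=\xi|k|$. We use repeatedly that $\alpha\le C\xi^{-2}$ and, by equation A.1,
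$$\sum_{m\ge1}\hat q^m\le C|k|^{-2},\qquad \hat q^{\lfloor\xi^2/2\rfloor}\le C(1+Z)^{-D-5}. \tag{A.6}$$

Put $\eta=\tan^2(\alpha/2)$. Differentiating $G$ with respect to $r$ gives $\pi^{-1}\sqrt\eta\,(1-r)^{-1/2}(1+\eta r)^{-1/2}$. The coefficients $c_m=4^{-m}\binom{2m}m$ of $(1-r)^{-1/2}$ satisfy $c_jc_{m-j}\le c_m$. Therefore, uniformly in $m$,
$$\gamma_m=(1+O(\alpha^2))\frac{\alpha\,c_{m-1}}{2\pi m}\asymp\alpha m^{-3/2}. \tag{A.7}$$

**Lemma 2.** *If $m\ge1$ and $m\ge CZ^2$, then $\widehat{r^m}(k)\ge c\xi^Dm^{-D/2}$. If $Z\ge1$, then*
$$\widehat{r^m}(k)\le\begin{cases}m\sup_{|k'|\ge c|k|}\hat r(k')+C\xi^Dm^2Z^{-D-4},&m\le Z^2,\\ C\xi^DZ^{-D},&m\ge Z^2.\end{cases} \tag{A.8}$$

*Proof.* By lemma 1, $r^m\le e^{-cm|x|^2/\xi^2}$ for $|x|\le\xi$, and $r^m\le(1-c)^{m-1}r$ elsewhere. Also $r\ge1-C|x|^2/\xi^2$. Hence
$$\int r^m\ge c(\xi/\sqrt m)^D,\qquad \int|x|^2r^m\le C(\xi/\sqrt m)^{D+2}. \tag{A.9}$$
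The lower bound follows from $\cos t\ge1-t^2/2$.

The same estimates give $\int r^m\le C(\xi/\sqrt m)^D$ for $m\le2Z^2$. In the discrete case this uses $Z\le C\xi$. Since $r^m$ decreases with $m$, the second case of equation A.8 follows.

For the first case, assume $m\ge2$ and use the truncation method of Fuk and Nagaev (1971). The function $\widehat{r^m}$ is the density of a sum of $m$ independent symmetric frequencies, each with density $\hat r$ and second moment at most $C\xi^{-2}$. Put $t=|k|/(2\sqrt D)$ and $b=t/(D/2+2)$. Configurations in which some summand has norm at least $b$ contribute at most $m\sup_{|k'|\ge b}\hat r(k')$.

In all other configurations, one of the two half-sums has a coordinate of size at least $t$. Bennett's (1962) inequality bounds the upper tail at $t$ of a sum of independent centered variables, bounded by $b$ and with total variance $v$, by $(ev/bt)^{t/b}$. The event therefore has probability at most $C(m/Z^2)^{D/2+2}$. The density of the other half-sum is at most $\int r^{\lfloor m/2\rfloor}\le C\xi^Dm^{-D/2}$. Multiplying these bounds proves the claim. ∎

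**Lemma 3.** *We have*
$$\hat r\le C\xi^D(1+Z)^{-D-5},\qquad \hat P\le C\alpha^3\xi^D(1+Z)^{-D-3},\qquad \hat G\asymp\alpha\xi^D(1+Z)^{-D-1}. \tag{A.10}$$
*There is $c_*=c_*(D,p)>0$ such that, as $|k|\to0$ and $Z\to\infty$,*
$$\hat G_l(k)=(1+o(1))\,c_*\sqrt{E_l/\kappa_l}\;|k|^{-D-1}. \tag{A.11}$$

*Proof.* The upper bounds for $Z\le1$ follow from $\int r\le C\xi^D$. Suppose that $\hat r\le C\xi^D(1+Z)^{-\beta}$ for all large $l$, where $0\le\beta\le D+3$. This holds for $\beta=0$. Summing equation A.8 against the coefficients of $P$, which have order $\alpha^3m^{-5/2}$, gives $\hat P\le C\alpha^3\xi^DZ^{-\beta}$. Iterating equation A.3 over $I_l$ and using equation A.6 gives, for $Z\ge1$,
$$\hat K_l\le C\alpha^2\xi^D\big(Z^{-D-5}+\alpha|k|^{-2}Z^{-\beta}\big)\le C\alpha^2\xi^DZ^{-\beta-2}.$$
So $\beta$ improves to $\beta+2$. Finitely many steps prove the bounds on $\hat r$ and $\hat P$. Summing lemma 2 against $\gamma_m$ then gives both bounds on $\hat G$.

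We now have $\int|k|^4\hat r\,dk\le C\xi^{-4}$. By symmetry,
$$r(x)=1-b_l|x|^2+O(|x|^4/\xi^4)$$
for some $b_l$. Integration against $q$ shows that $b_l\asymp\xi^{-2}$, and that $\alpha^2b_l$ is asymptotic to a fixed multiple of $E_l/\kappa_l$.

Fix $\delta>0$. For $\delta Z^2\le m\le Z^2/\delta$, the difference $r^m-e^{-mb_l|x|^2}$ tends uniformly to zero wherever $|k||x|$ is bounded. Equation A.9 controls the remaining mass. Therefore
$$\widehat{r^m}(k)=(\pi/mb_l)^{D/2}e^{-|k|^2/(4mb_l)}+o(|k|^{-D}).$$
In the discrete case, the sum over $x$ is a Riemann sum of mesh $|k|\to0$. By equation A.8, the other values of $m$ contribute a fraction $O(\sqrt\delta)+o(1)$ of $\hat G(k)$. Use equation A.7 and let $\delta\to0$. Then $\hat G(k)$ is asymptotic to a fixed multiple of
$$\alpha\int_0^\infty m^{-3/2}(mb_l)^{-D/2}e^{-|k|^2/(4mb_l)}\,dm=C_D\,\alpha\sqrt{b_l}\,|k|^{-D-1}.\qquad∎$$

### A.3 Proof of Theorem 1

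Set
$$\Lambda_l=\frac{c_*}{\sigma}\Theta_l(0)\sqrt{E_l/\kappa_l}\asymp\frac{l\alpha_l}{\xi_l},\qquad B_l=\Lambda_l\xi_l^{D+3},\qquad\Lambda=\Lambda_L.$$
By lemma 1, $B_j\asymp B_l$ for $j\in I_l$.

*Lower bound.* The function $\Theta_l-\min\Theta_l$ is positive definite, so
$$\hat\Psi_l\ge(\min\Theta_l)\hat G_l\ge cB_l\xi^{-2}(1+Z)^{-D-1}.$$
Iterate equation A.3 over $I_L$ and use $\sum_{1\le m\le\xi^2/2}\hat q^m\ge c\hat q\,\xi^2(1+Z)^{-2}$. This gives $\hat\Theta_L\ge c\hat qB_L(1+Z)^{-D-3}$. At zero, $\hat\Theta_L(0)\ge cLn^D\ge cB_L$.

*Upper bound.* We first control all earlier layers at once. Since $G_l\le\alpha_lr_l/\pi$, we have $\hat\Psi_l\le\int\Psi_l\le ClV_l/\alpha_l$ for every $l\ge1$. Let
$$Y_l=\sup_{k\ne0}\hat\Theta_l(k)\big/\hat K_l(k_1).$$
Then $Y_1=1$. Equation A.3 and lemma 1c give $Y_{l+1}\le Y_l+Cl/\alpha_l$. By lemma 1b, $\sum_{l\le L}1/\alpha_l\le C\xi_L^2/\alpha_L$. Hence $\hat\Theta_L(k)\le CB_L$ for all $k\ne0$.

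Suppose that $\hat\Theta_l\le CB_l(1+Z)^{-\beta}$ for $k\neq0$ and all large $l$, where $0\le\beta\le D+1$. In the convolution $\hat\Theta_l*\hat G_l$, one of the two frequencies has norm at least $|k|/2$. For $Z\ge1$, this gives
$$\hat\Psi_l(k)\le\hat K_l(k)+\hat P_l(k)+\Theta_l(0)\sup_{|k'|\ge|k|/2}\hat G_l(k')+G_l(0)\sup_{|k'|\ge|k|/2}\hat\Theta_l(k')\le CB_l\xi^{-2}Z^{-\beta}.$$
Equations A.3 and A.6 again improve $\beta$ to $\beta+2$. Finitely many steps prove equation 4.1.

*Asymptotics.* Let $|k|\to0$ and $Z\to\infty$, and take $l\in I_L$. Split the integral $\int\hat\Theta_l(k')\hat G_l(k-k')\,dk'$ into three regions.

- The region $|k'|\le|k|/\sqrt Z$ carries all but $O(lZ^{-3/2})$ of the total mass $\Theta_l(0)$ of $\hat\Theta_l$. Equation A.11 applies there to $\hat G_l(k-k')$.
- The region $|k-k'|<|k|/2$ contributes at most $CG_l(0)\Lambda_l|k|^{-D-3}\le CZ^{-2}\Lambda_l|k|^{-D-1}$.
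- The remaining region has $\hat\Theta_l$-mass $o(l)$, so it contributes $o(\Lambda_l|k|^{-D-1})$.

The term $\tilde F_l$ is negligible by equation A.10. Thus
$$\hat\Psi_l(k)=(1+o(1))\,\sigma\Lambda_l|k|^{-D-1}.$$

Next we show that $\Lambda_l$ varies slowly. We have $0\le\kappa_l-\kappa_L\le F_l(0)\to0$, and
$$E_l\ge E_{l+1}\ge a_l\Big(E_l-\int\omega^2\hat K_l\,dk\Big)\ge(1-C\xi^{-2})E_l.$$
Equations 3.2 and 4.1 give
$$|\Theta_{l+1}(0)-\Theta_l(0)|\le\kappa_{l+1}+\int\omega\hat\Theta_l\,dk+\alpha_l\Theta_l(0)\le C.$$

Fix $T$ and put $j=L-\lfloor T/|k|^2\rfloor$, so that $L-j=o(\xi^2)$. Uniformly for $j\le l\le L$, both $\Lambda_l/\Lambda_L$ and $\prod_{l\le i<L}a_i$ tend to 1. Iterate equation A.3 from $j$, and bound the initial term by equation 4.1. The result is
$$\hat\Theta_L(k)=\big(1+O(e^{-\sigma T})+o(1)\big)\Lambda_L|k|^{-D-3}.$$
Letting $T\to\infty$ proves equation 4.2. ∎

## Appendix B: From the Spectrum to the Explanation

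Here $k$ ranges over all of $(2\pi/n)\mathbb Z^D$, and in the discrete case $\hat\Theta_L$ is extended by zero. For a signed measure $\mu$ on the continuous torus, put
$$\|\mu\|^2=\sum_{z\in S}|\mu|(B(z,h))^2,$$
where the balls are closed. We identify $u\in\mathbb R^S$ with $\sum_zu_z\delta_z$. Then $\|u\|\asymp|u|$, where $|u|$ is the Euclidean norm. Also $\|\delta_x\|\le C$ and $\|g\,dx\|\le Ch^{D/2}\|g\|_2$.

The next lemma collects classical inequalities of Ingham and Plancherel–Pólya type (see Young, 2001).

**Lemma 4.** *There are constants $c_1<1<C_1$ such that:*

*(a) $\int_{|k|\le t}|\hat\mu|^2dk\le Ct^D\|\mu\|^2$ for $t\ge1/h$.*

*(b) $\int_{|k|\le t}|\hat u|^2dk\ge ct^D|u|^2$ for $u\in\mathbb R^S$ and $t\ge C_1/h$.*

*(c) Every Hermitian function $w$ on $\{|k|\le c_1/h\}$ agrees there with $\hat u$ for some $u\in\mathbb R^S$ with $|u|^2\le Ch^D\int|w|^2dk$.*

*Proof.* For a smooth radial cutoff $\chi$, the quadratic form $\int\chi(k/t)|\hat\mu|^2dk$ has as its kernel the periodization of $t^D\check\chi(t\,\cdot)$. This kernel decays rapidly. Schur's test gives part a, and diagonal dominance gives part b.

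Let $g$ have frequencies in $|k|\le c_1/h$. The dual of part a gives $\sum_z\sup_{B(z,h)}|\nabla g|^2\le Ch^{-D}\|\nabla g\|_2^2$. Hence
$$\|g\|_2^2\le Ch^D\sum_z|g(z)|^2+Cc_1^2\|g\|_2^2.$$
For small $c_1$, restriction to $S$ is therefore bounded below. Part c is the dual statement. ∎

### B.1 Proof of Theorem 2

For a nonnegative even symbol $\psi$, put $Q_\psi(\mu)=\int\psi|\hat\mu|^2dk$. We allow $\psi(0)=\infty$, which imposes $\hat\mu(0)=0$. For a measure $\nu$ on $\mathbb T$, let $u_\psi(\nu)$ minimize $Q_\psi(\nu-u)$ over $u\in\mathbb R^S$. By the normal equations,
$$u_\psi(\nu)=\int\mathcal M(x,\cdot)\,d\nu(x)\quad\text{for }\psi=\hat\Theta_L/\Lambda.$$
The same identity holds with $\mathcal M^*$ for $\psi=|k|^{-D-3}$ (Wendland, 2005, chapters 11 and 13). Orthogonality gives
$$Q_\psi(\nu-u)=Q_\psi(\nu-u_\psi)+Q_\psi(u-u_\psi). \tag{B.1}$$

Call $\psi$ *regular* if $\psi\ge ch^{D+3}$ on $|k|\le C_1/h$ and $\psi\le C|k|^{-D-3}$ for $k\ne0$. For such a symbol, lemma 4 and dyadic summation give
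$$Q_\psi(u)\ge ch^3|u|^2,\qquad \int_{|k|>t}\psi|\hat\mu|^2dk\le Ct^{-3}\|\mu\|^2\quad(t\ge c_1/h). \tag{B.2}$$
Choose $u_0$ with $\hat u_0=\hat\nu$ on $|k|\le c_1/h$ and $|u_0|\le C\|\nu\|$. Then $Q_\psi(\nu-u_0)\le Ch^3\|\nu\|^2$, so equation B.1 yields
$$Q_\psi(\nu-u_\psi)\le Ch^3\|\nu\|^2,\qquad|u_\psi|\le C\|\nu\|. \tag{B.3}$$

If $\xi\ge h$, then $\psi=\hat\Theta_L/\Lambda$ is regular by theorem 1. If $\xi\le h$, theorem 1 and lemma 4 instead give
$$Q_\psi(u)\ge c\xi^3|u|^2,\qquad\int_{k\ne0}\psi|\hat\mu|^2dk\le C\xi^3\|\mu\|^2.$$
The same choice of $u_0$ then gives $|u_\psi|\le C\|\nu\|$. In both cases $\Theta_{S,S}$ is invertible. Taking $\nu=\delta_x$ and $\nu=g\,dx$ proves equation 4.3.

Finally, let $\xi\le h$ and write $\mathcal My=\Theta_L*u$, where $u=\Theta_{S,S}^{-1}y$. The squared $L^2$ norm of its nonconstant part is
$$\int_{k\ne0}\hat\Theta_L^2|\hat u|^2dk\le\Big(\sup_{k\ne0}\hat\Theta_L\Big)\,y^\top\Theta_{S,S}^{-1}y\le C\xi^D|y|^2.$$
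Dividing by $n^D$ proves the last claim. ∎

### B.2 Proof of Theorem 3

Fix a small $\delta<c_1$. Let $\psi$ and $\psi'$ be regular symbols that are at least $c(h/\delta)^{D+3}$ on $|k|\le\delta/h$. Suppose that $\psi'/\psi=1+O(\delta)$ on $\delta/h\le|k|\le1/(\delta h)$. We claim that
$$|u_\psi(\nu)-u_{\psi'}(\nu)|\le C\sqrt\delta\,\|\nu\|. \tag{B.4}$$

Normalize $\|\nu\|=1$ and put $\mu=\nu-u_\psi$. By equation B.3,
$$\int_{|k|\le\delta/h}|\hat\mu|^2dk\le C\delta^{D+3}h^{-D}.$$
Lemma 4c provides $u'$ with $|u'|\le C\delta^2$ whose transform equals $\hat\mu$ on $|k|\le\delta/h$ and vanishes on $\delta/h<|k|\le c_1/h$. Subtracting $u'$ removes the low frequencies, where the symbols may differ greatly. The tail bound in equation B.2 gives
$$Q_{\psi'}(\mu-u')\le Q_\psi(\mu)+C\delta h^3.$$
Exchanging the two symbols shows that their minima differ by at most $C\delta h^3$. By equation B.1, $Q_{\psi'}(u_\psi+u'-u_{\psi'})\le C\delta h^3$. Equation B.2 now proves the claim.

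For large $R$, theorem 1 shows that $\hat\Theta_L/\Lambda$ and $|k|^{-D-3}$ satisfy these hypotheses. Taking $\nu=\delta_x$ and $\nu=g\,dx$, with $\delta$ small, proves equation 4.4.

For locality, compare instead with $\psi'=(|k|^2+\delta^4/h^2)^{-(D+3)/2}$. Its kernel is a periodized Matérn kernel, bounded by $C_\delta h^3e^{-c_\delta|x|/h}$. Its Gram matrix on $S$, divided by $h^3$, has spectrum in $[c,C_\delta]$. The inverse is therefore approximated in operator norm by a polynomial whose degree is independent of $n$, $h$, and $S$.

Now truncate the exponentially decaying kernel. This shows that $u_{\psi'}(\delta_x)$ is within $\delta$ of a vector supported in $B(x,R_\delta h)$. Together with equation B.4, this proves equation 4.5. ∎

### B.3 Proof of Theorem 4

Let $\psi=\hat\Theta_L/\Lambda$. Split $f=f^{\rm lo}+f^{\rm hi}$, where $f^{\rm lo}$ contains the frequencies $|k|\le1/h$. For $s>D/2$, lemma 4a and the Cauchy–Schwarz inequality give
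$$\Big|\int f^{\rm hi}d\mu\Big|\le C_sh^{s-D/2}\|\mu\|\,\big\||k|^s\hat f^{\rm hi}\big\|_2. \tag{B.5}$$

*Part b.* Take $\|g\|_2=1$ and put $\mu=g\,dx-u_\psi(g\,dx)$. Then $\int(f-\mathcal My)g=\int f\,d\mu$ and $\|\mu\|\le Ch^{D/2}$. Define $w$ by $\hat w=\hat f^{\rm lo}/\psi$. Let $Q_\psi(\cdot,\cdot)$ denote the associated bilinear form. Orthogonality and equation B.3 give
$$\Big|\int f^{\rm lo}d\mu\Big|=\big|Q_\psi\big(w\,dx-u_\psi(w\,dx),\,\mu\big)\big|\le Ch^{D+3}\|w\|_2.$$
On $|k|\le1/h$, theorem 1 and $h\le\xi\le n$ give
$$h^{D+3}/\psi\le C(h|k|+h/\xi)^{D+3}\le C(h/\xi)^s(1+n|k|)^s.$$
Add equation B.5, take the supremum over $g$, and divide by $n^{D/2}$.

*Part a.* The upper bound follows from part b if $L\ge h^2$, and from equation 4.3 otherwise.

For the lower bound, write $\mathcal My=\Theta_L*u$. By lemma 4, there is a constant $C_2$ such that
$$\int_{1/h<|k|\le C_2/h}|\hat u|^2dk\ge\int_{|k|\le1/h}|\hat u|^2dk.$$
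Let $g_1$ and $g_2$ be the parts of $\mathcal My$ with frequencies in $0<|k|\le1/h$ and $1/h<|k|\le C_2/h$, respectively. Put $\zeta=(1+\xi/h)^{-D-3}$. Equation 4.1 gives $\|g_2\|_{\rm rms}\ge c\zeta\|g_1\|_{\rm rms}$.

Let $e=\|\mathcal My-f^{\rm lo}\|_{\rm rms}$, and let $v$ be the root mean square of the nonconstant part of $f^{\rm lo}$. Then $\|g_2\|_{\rm rms}\le e$ and $\|g_1\|_{\rm rms}\ge v-e$. Hence $e\ge c\zeta v$. As $n/h\to\infty$, $v$ tends to the standard deviation of $f_0$, which is positive.

Finally, apply equation B.5 with $\mu=g\,dx$ and $s=D+3$. It gives $\|f^{\rm hi}\|_{\rm rms}=o((h/n)^{D+3})=o(\zeta)$, uniformly in $L$. Therefore $\operatorname{Err}\ge c(f_0)\,\zeta$.

*Part c.* Given $\varepsilon>0$, choose smooth functions $f_-\le f_0\le f_+$ with $\|f_+-f_-\|_{L^2}\le\varepsilon$. For large $n/h$, the rescaled difference $f_+-f_-$ has root mean square at most $C\varepsilon$, both on $\mathbb T$ and on the separated set $S$. Apply part b to $f_-$ and equation 4.3 to $f_0-f_-$. This gives $\limsup\operatorname{Err}\le C\varepsilon$. The misclassified fraction is at most $4\operatorname{Err}^2$. ∎
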